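\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amssymb,amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Dual Feasibility for the Integer Generalized Trust Region Subproblem:
Nonsingular Indefinite Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Dual Feasibility for the Integer GTRS}
\institute{}
\maketitle

\begin{abstract}
Wang and Xia proved that a strictly feasible interval bounded generalized trust region subproblem with nonzero constraint Hessian is bounded below exactly when its Lagrangian dual is feasible. We determine how far this extends to integer variables, for a nonsingular indefinite constraint Hessian of order $n\ge3$. The equivalence holds for all quadratic objectives and all intervals of positive length if and only if the constraint has neither of two explicit arithmetic degeneracies. In particular, it holds for almost every Hessian, whatever the linear term. For rational constraints we give an exact criterion for each interval. It shows that, in contrast with the continuous case, a linear term in the constraint can destroy the equivalence.
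\end{abstract}

\section{Introduction}

We study the integer version of the generalized trust region subproblem with interval bounds:
\begin{eqnarray*}
({\rm IGTRS})~&\inf& f(x)\\
&{\rm s.t.}& \alpha\le h(x)\le\beta,\quad x\in\Z^n.
\end{eqnarray*}
Here $\alpha\le\beta$ are finite, and
\[
f(x)=x^TAx+2a^Tx+c,\qquad h(x)=x^TBx+2b^Tx+d
\]
have real coefficients, with $A$ and $B$ symmetric. Put
\[
F=\{x\in\R^n:\alpha\le h(x)\le\beta\},\qquad F_\Z=F\cap\Z^n .
\]

Minimizing $f$ over $F$ is the continuous problem (GTRS), which goes back to Stern and Wolkowicz \cite{SW}. Its Lagrangian dual is
\[
(\text{D-GTRS})\qquad \sup_{\mu\in\R}\ \inf_{x\in\R^n}\ \big\{f(x)+\mu h(x)-\max\{\mu\alpha,\mu\beta\}\big\}.
\]
The dual is called feasible if the inner infimum is finite for some $\mu$. Under a constraint qualification, Pong and Wolkowicz \cite{PW} showed that boundedness of (GTRS) forces dual feasibility when $b=0$, and they asked about $b\ne0$. Wang and Xia settled the question with their S-lemma with interval bounds.

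\begin{thm}[\cite{WX}]\label{thm:wx}
Let $B\neq0$, and let $\alpha<h(\overline x)<\beta$ for some $\overline x\in\R^n$. Then {\rm(GTRS)} and {\rm(D-GTRS)} have the same optimal value. In particular, {\rm(GTRS)} is bounded below if and only if {\rm(D-GTRS)} is feasible.
\end{thm}

Later work on such alternatives, for example \cite{SX,WSN}, also deals with real variables. With integer variables, equality of the optimal values is lost already for $f(x)=\|x-x^*\|^2$ with $x^*\in F\setminus\Z^n$. The second conclusion of Theorem \ref{thm:wx} is more delicate. It compares the statements
\begin{itemize}
\item[(${\rm I_1}$)] $f$ is bounded below on $F_\Z$;
\item[(${\rm I_2}$)] $f+\mu h$ is bounded below on $\R^n$ for some $\mu\in\R$.
\end{itemize}
Statement (${\rm I_1}$) includes the case $F_\Z=\emptyset$, and it always follows from (${\rm I_2}$). We say that $(h,\alpha,\beta)$ has the \emph{finiteness property} if (${\rm I_1}$) implies (${\rm I_2}$) for every $f$ of degree at most two. The semidefinite program (D-GTRS) then decides exactly whether (IGTRS) is bounded.

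When the constraints are convex and the objective is linear, the corresponding question is well studied. A feasible rational integer linear program is bounded if and only if its relaxation is \cite{Mey}. Mor\'an, Dey and Vielma \cite{MDV} proved the same for closed convex sets with an integer point in the interior. See also \cite{KM}; we borrow the name of the property from this literature.

When $B$ is indefinite, $F$ is nonconvex and becomes thinner and thinner at infinity. Even the existence of points in $F_\Z$ is then the subject of Oppenheim's conjecture, proved by Margulis \cite{Mar}. We work in this setting.

\begin{ass}\label{as}
$n\ge3$, and $B$ is nonsingular and indefinite.
\end{ass}

For definite $B$, statement (${\rm I_2}$) always holds. Our characterization is false for $n=2$ (Example \ref{ex:two}). Singular $B$ is not treated here.

Under Assumption \ref{as}, we find all $h$ that have the finiteness property for every $\alpha<\beta$ (Theorem \ref{thm:main}). For almost every $B$ the property holds simultaneously for all $b,d$ and $\alpha<\beta$. For rational $h$ we decide the property interval by interval (Theorem \ref{thm:rat}). As a consequence, the integer form of the question of Pong and Wolkowicz has a negative answer: the property can hold for $b=0$ and fail for arbitrarily small $b$, although the origin stays strictly feasible. We also show that in the positive case of Theorem \ref{thm:main}, boundedness passes from $F_\Z$ to $F$ for cubic objectives but not for quartic ones, and that the duality gap has no bound in terms of $A,h,\alpha,\beta$.

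Section 2 determines which values of $h$ are approached by integer points that stay close to a prescribed asymptotic ray of $F$. Section 3 combines this with the S-lemma with equality to prove the results above, and Section 4 concludes.

We write $q(x)=x^TBx$ and $\ip{x}{y}=x^TBy$, while $\|\cdot\|$ is the Euclidean norm. With $\xi=-B^{-1}b$ we have $h(x)=q(x-\xi)+h(\xi)$. A vector $e\ne0$ is \emph{isotropic} if $q(e)=0$, and $e^\perp=\{w:\ip{w}{e}=0\}$. Under Assumption \ref{as}, every isotropic $e$ has an isotropic partner $e'$ with $\ip{e}{e'}=1$, and $q$ does not vanish identically on $e^\perp\cap e'^\perp$. A \emph{rational direction} is a real multiple of a rational vector.

\section{Oppenheim's Conjecture and Generalization}

Assumption \ref{as} is in force throughout this section. The following is Margulis' theorem; for $b\ne0$ see \cite{MM,BG}.

\begin{thm}[\cite{Mar,MM,BG}]\label{thm:opp}
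If $h-d$ is not a multiple of a rational polynomial, then $h(\Z^n)$ is dense in $\R$.
\end{thm}

We need to know where the integer points lie, and our tool is Ratner's theory. Let $G={\rm SL}_n(\R)\ltimes\R^n$ act on $\R^n$ by affine maps. We view $G$ as a subgroup of ${\rm SL}_{n+1}(\R)$, and put $\Gamma={\rm SL}_n(\Z)\ltimes\Z^n$.

\begin{thm}[\cite{Rat,Shah}]\label{thm:ratner}
Let $U$ be a connected unipotent subgroup of $G$. Let $\mathbf L$ be the smallest algebraic group defined over $\Q$ that contains $U$, and let $L$ be the identity component of $\mathbf L(\R)$.
\begin{itemize}
\item[(i)] The closure of $U\Gamma$ in $G$ is $L\Gamma$.
\item[(ii)] If $U=\{u_t\}$ is a one-parameter group, then $u_{-t_j}\gamma_j\to1$ for some $t_j\to+\infty$ and $\gamma_j\in\Gamma$.
\end{itemize}
\end{thm}

Part (i) is Ratner's orbit closure theorem, with $L$ identified as in \cite[Proposition 3.2]{Shah}. Part (ii) follows from her theorem that a unipotent trajectory is equidistributed in its closure.

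Fix an isotropic vector $e$, and define
\[
r(x)=r_e(x)=e^T(Bx+b),\qquad T_e=\{x:r_e(x)=0\}.
\]
The hyperplane $T_e$ is tangent to the asymptotic cone of $F$ along $e$, and
\begin{equation}\label{shift}
h(x+se)=h(x)+2s\,r(x),\qquad r(x+se)=r(x).
\end{equation}
Let $\Sigma_e$ be the set of all $\tau\in\R$ for which there are points $x_j\in\Z^n$ with
\begin{equation}\label{seq}
x_j=s_je+z_j,\qquad s_j\to+\infty,\qquad \|z_j\|^2/s_j\to0,\qquad h(x_j)\to\tau .
\end{equation}
Such a sequence eventually enters every paraboloid around the ray $\R_+e$. On a two-sheeted hyperboloid these paraboloids play the role of horoballs, so what follows is analogous to Hedlund's theorem on horocycles \cite{Hed}.

\begin{definition}
An isotropic vector $e$ is \emph{exceptional} for $h$ if at least one of the following holds.
\begin{itemize}
\item[(${\rm E_1}$)] $Be$ is a rational direction, and $h(\Z^n\cap T_e)$ is not dense in $\R$.
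\item[(${\rm E_2}$)] $h=\lambda h_0+\theta r_e^2+\kappa r_e+\delta$ for some quadratic $h_0\in\Z[x]$ and $\lambda,\theta,\kappa,\delta\in\R$.
\end{itemize}
\end{definition}

We shall see that $\Sigma_e=\R$ exactly when $e$ is not exceptional. For $w\in e^\perp$, consider the classical Eichler transformation
\begin{equation}\label{uw}
u_w(x)=x+r(x)w-\Big(\ip{x-\xi}{w}+\tfrac12q(w)r(x)\Big)e .
\end{equation}
In the coordinates $y=x-\xi$ it is the exponential of the nilpotent map
\[
N_{e,w}\,y=\ip{y}{e}w-\ip{y}{w}e .
\]
One checks that $u_w$ preserves $h$ and $r$, and that $u_wu_{w'}=u_{w+w'}$. From now on $U=\{u_w:w\in e^\perp\}$, and $\mathbf L$, $L$ are the groups attached to $U$ by Theorem \ref{thm:ratner}. Part (i) of that theorem gives
\begin{equation}\label{closure}
\big(h(gx),r(gx)\big)\in\overline{\{(h(x'),r(x')):x'\in\Z^n\}}\qquad(g\in L,\ x\in\Z^n).
\end{equation}

\begin{lem}\label{lem:rec}
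Let $w\in e^\perp$.
\begin{itemize}
\item[(i)] For each $x\in\Z^n$ there are $t_j\to+\infty$ and real points $x_j'\to x$ such that $u_{t_jw}(x_j')\in\Z^n$.
\item[(ii)] Suppose that for every $\epsilon>0$ some $x\in\Z^n$ satisfies $|h(x)-\tau|<\epsilon$, $|r(x)|<\epsilon$ and $q(w)r(x)<0$. Then $\tau\in\Sigma_e$.
\end{itemize}
\end{lem}
\begin{proof}
For (i), apply Theorem \ref{thm:ratner}(ii) to $t\mapsto u_{tw}$ and put $x_j'=u_{-t_jw}\gamma_jx$.

For (ii), take $x$ as in the hypothesis and let $x_j=u_{t_jw}(x_j')$ be the integer points from (i). By (\ref{uw}), $x_j=s_je+z_j$ with
\[
z_j=x_j'+t_jr(x_j')w,\qquad s_j=-\tfrac12t_j^2q(w)r(x_j')+O(t_j).
\]
Hence $s_j\to+\infty$, $h(x_j)=h(x_j')\to h(x)$, and
\[
\|z_j\|^2/s_j\ \to\ 2|r(x)|\,\|w\|^2/|q(w)| .
\]
Letting $\epsilon\to0$ and taking a diagonal sequence gives (\ref{seq}). \qed
\end{proof}

We record three facts about $\mathbf L$. Write $\bar g$ for the linear part of an affine map $g$. The group $\mathbf L$ acts on polynomials both through $g$ and through $\bar g$.

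\begin{itemize}
\item[(a)] By minimality, $\mathbf L$ is connected and has no nontrivial algebraic character. Indeed, its identity component and the common kernel of its characters are $\Q$-groups containing $U$. So, for either action, a complex polynomial that is preserved up to scalars is invariant, and the irreducible factors of an invariant polynomial are invariant. The invariants of degree at most $k$ have a rational basis. Also, $L$ is Zariski dense in $\mathbf L$.

\item[(b)] In the coordinates $y$, where $q=q(y)$ and $r=\ip{y}{e}$, every $U$-invariant polynomial $P$ is a polynomial in $q$ and $r$. To see this, write $y=se+re'+z$ with $z\in e^\perp\cap e'^\perp$. If $r\ne0$, then $u_{-z/r}$ sends $y$ to $\frac{q}{2r}e+re'$. Thus $r^kP=\Phi(q,r)$ for a polynomial $\Phi$, and we take $k\geq 0$ minimal. Since $q$ is nonconstant on $\{r=0\}$, $k>0$ would give $\Phi(\cdot,0)=0$, against minimality.

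\item[(c)] If $Be$ is not a rational direction, then the linear form $\ip{\cdot}{e}$ is not preserved by all $\bar g$, $g\in L$, even up to scalars. Otherwise, by (a) and (b), it would span the space of invariant linear forms, which has a rational basis.
\end{itemize}

The next lemma concerns a quadratic and a linear function together. Density theorems for such pairs are due to Dani and Margulis \cite{DM} for $n=3$, $b=0$, to Gorodnik \cite{Gor} for $n\ge4$, $b=0$, and to Bandi and Ghosh \cite{BG} for inhomogeneous ternary forms. The lemma overlaps with their results and uses the same orbit closure method. We need it for all $n\geq3$, all indefinite signatures and all $b$, so we give a proof. It studies the invariants of $\mathbf L$ and avoids classifying $\mathbf L$ itself.

\begin{lem}\label{lem:dense}
If $Be$ is not a rational direction and $({\rm E_2})$ fails, then the set $\{(h(x),r(x)):x\in\Z^n\}$ is dense in $\R^2$.
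\end{lem}
\begin{proof}
We first show that $\mathbf L$ has no nonconstant invariant polynomial. Suppose $P$ is one; by (a) we may take it real. Use the coordinates $y$. The leading form of $P$ is invariant under all $\bar g$. By (b) it is, up to a constant, a product of factors $r$ and $q+\eta r^2$ with $\eta\in\mathbb C$. We have
\[
\det(B+\eta Bee^TB)=(1+\eta q(e))\det B=\det B .
\]
So $q+\eta r^2$ has rank $n\ge3$ and is irreducible. By (a), each factor is invariant under all $\bar g$. By (c), the factor $r$ does not occur, and neither do two different values of $\eta$. Hence, after scaling, the leading form is $Q^k$, where $Q=q+\eta r^2$ with $\eta$ real. By (b) again,
\[
P=Q^k+\sum_{i=0}^{k-1}c_i\,r^{2i+1}Q^{k-1-i}+(\text{terms of degree}\le 2k-2).
\]
For $g\in L$, write $Q\circ g=Q+\ell_g+{\rm const}$, with $\ell_g$ a linear form. The terms of degree $2k-1$ in $P\circ g=P$ give
\begin{equation}\label{odd}
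k\,\ell_g\,Q^{k-1}+\sum_{i=0}^{k-1}c_i\big((r\circ\bar g)^{2i+1}-r^{2i+1}\big)Q^{k-1-i}=0 .
\end{equation}

Suppose $c_i\ne0$ for some $i\ge1$, and take the largest such $i$. Dividing (\ref{odd}) by $Q^{k-1-i}$ shows that $r\circ\bar g=r$ on the real cone $\{Q=0\}$. This cone spans $\R^n$, because $Q$ is nonsingular and $Q(e)=0$. So $r\circ\bar g=r$ for every $g\in L$, contradicting (c).

Thus $c_i=0$ for $i\ge1$. Put $H=Q+(c_0/k)r$. Then (\ref{odd}) says that $H\circ g-H$ is constant. Therefore $g$ fixes the unique critical point of $H$, and the constant is zero. So $H$ is invariant. By (a) there is then an invariant $h_0\in\Z[x]$ of degree exactly two. By (b) it is a linear combination of $q,r^2,r,1$, and by (c) the coefficient of $q$ is nonzero. This is $({\rm E_2})$, a contradiction.

Now take an $\mathbf L$-invariant rational function in lowest terms. Its numerator and denominator are preserved up to scalars, so both are constant. By Rosenlicht's theorem \cite{Ros}, an algebraic action on $\mathbb C^n$ with only constant rational invariants has a dense Zariski open orbit $O$. The complement of $O$ has no hypersurface component, since its equation would be invariant by (a). Hence $O\cap\R^n$ is the complement of a real algebraic set of codimension at least two, so it is connected and dense in $\R^n$. All $L$-orbits in it are open, so it is a single $L$-orbit.

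As $\Z^n$ is Zariski dense, $O$ contains an integer point $x$, and $Lx$ is dense in $\R^n$. By (\ref{shift}), the range of $(h,r)$ on $\R^n$ contains $\R\times(\R\setminus\{0\})$. The lemma now follows from (\ref{closure}). \qed
\end{proof}

We can now describe $\Sigma_e$ for every isotropic $e$.

\begin{thm}\label{thm:sigma}
Under Assumption \ref{as}, let $e$ be isotropic.
\begin{itemize}
\item[(i)] If $Be$ is a rational direction, then $\Sigma_e$ is the closure of $h(\Z^n\cap T_e)$.
\item[(ii)] If $({\rm E_2})$ holds, then $\Sigma_e\subseteq\lambda\Z+\delta$.
\item[(iii)] In all other cases, $\Sigma_e=\R$.
\end{itemize}
Thus $\Sigma_e=\R$ if $e$ is not exceptional, and $\Sigma_e$ misses an interval of positive length if $e$ is exceptional.
\end{thm}
\begin{proof}
Along a sequence (\ref{seq}) we have $h(x_j)=h(z_j)+2s_jr(x_j)$ and $h(z_j)=o(s_j)$. Hence $r(x_j)\to0$, which proves (ii).

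If $Be$ is a rational direction, then $r(\Z^n)$ is a coset of a discrete subgroup of $\R$. So $x_j\in T_e$ for large $j$, which gives one inclusion in (i). Conversely, let $x\in\Z^n\cap T_e$. The group $\Z^n\cap e^\perp$ is a lattice in $e^\perp$, and $e\in e^\perp$. Dirichlet's approximation theorem gives $m_j\in\Z^n\cap e^\perp$ and $s_j\to+\infty$ with $m_j-s_je\to0$. Then $x+m_j=s_je+z_j$ with $z_j\in T_e$ and $z_j\to x$. So $h(x+m_j)=h(z_j)\to h(x)$, and $h(x)\in\Sigma_e$. A diagonal argument shows that $\Sigma_e$ is closed, and (i) follows.

For (iii), choose $w\in e^\perp$ with $q(w)\ne0$, and combine Lemmas \ref{lem:dense} and \ref{lem:rec}(ii). \qed
\end{proof}

\section{Dual Feasibility for (IGTRS)}

Two lemmas show that the sets $\Sigma_e$ govern the finiteness property. The first one produces counterexamples.

\begin{lem}\label{lem:neg}
Under Assumption \ref{as}, suppose that $\Sigma_e\cap[\alpha,\beta]=\emptyset$ for some isotropic $e$. Then some convex quadratic $f$ is bounded below on $F_\Z$ and unbounded below on $F$. In particular, $({\rm I_1})$ holds and $({\rm I_2})$ fails.
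\end{lem}
\begin{proof}
Normalize $\|e\|=1$, and for $j=1,2,\dots$ put
\[
f_j(x)=j\,\|x-(e^Tx)e\|^2-e^Tx .
\]
The curve $\xi+se+\frac{\alpha-h(\xi)}{2s}e'$ lies in $\{h=\alpha\}$, and each $f_j$ tends to $-\infty$ along it as $s\to+\infty$. Suppose that no $f_j$ is bounded below on $F_\Z$, and choose $x_j\in F_\Z$ with $f_j(x_j)\le-j$. Then $s_j=e^Tx_j$ and $z_j=x_j-s_je$ satisfy $s_j\ge j(1+\|z_j\|^2)$. So any limit point of $h(x_j)$ lies in $\Sigma_e\cap[\alpha,\beta]$, a contradiction. \qed
\end{proof}

\begin{lem}\label{lem:pos}
Let Assumption \ref{as} hold, and let $\alpha<\beta$.
\begin{itemize}
\item[(i)] If $\Sigma_e\cap(\alpha,\beta)\ne\emptyset$ for every isotropic $e$, then $(h,\alpha,\beta)$ has the finiteness property.
\item[(ii)] If $(\alpha,\beta)\subseteq\Sigma_e$ for every isotropic $e$, then every polynomial of degree at most three that is bounded below on $F_\Z$ is bounded below on $F$.
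\end{itemize}
\end{lem}
\begin{proof}
We prove both parts together. Let $f$ be bounded below on $F_\Z$, with degree at most two in (i) and at most three in (ii). For each isotropic $e$ and each $\tau\in\Sigma_e\cap(\alpha,\beta)$, a sequence (\ref{seq}) eventually lies in $F_\Z$, and $x_j/s_j\to e$.

Taking the limit of $f(x_j)/s_j^3$ for $e$ and for $-e$ shows that the cubic part of $f$ vanishes on $\{q=0\}$. As $q$ is indefinite and irreducible, it divides this cubic part. So we may write
\[
f(x)=2h(x)\,l^Tx+x^TAx+2a^Tx+c,
\]
where $l\in\R^n$, and $l=0$ in (i). Since $h(x_j)$ is bounded, the limit of $f(x_j)/s_j^2$ gives $e^TAe\ge0$ for every isotropic $e$. Because $B$ is indefinite, the S-lemma with equality \cite{XWS} yields $\mu\in\R$ with $M:=A+\mu B\succeq0$. Put $p=a+\mu b$ and $K=\ker M$. The function
\[
\phi(x):=f(x)+\mu h(x)=x^TMx+2\big(p+h(x)l\big)^Tx+c+\mu d
\]
is bounded below on $F_\Z$. We claim that, for a suitable choice of $\mu$,
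\begin{equation}\label{range}
p^Tw=l^Tw=0\qquad\text{for all }w\in K .
\end{equation}

If $e\in K$ is isotropic, then $x_j^TMx_j=z_j^TMz_j=o(s_j)$ along (\ref{seq}). Hence
\[
0\le\lim_j\phi(x_j)/s_j=2(p+\tau l)^Te\qquad\text{for all }\tau\in\Sigma_e\cap(\alpha,\beta).
\]
The same applies to $-e$. Under either hypothesis we obtain
\begin{equation}\label{iso}
p^Te=l^Te=0\qquad\text{for all isotropic }e\in K .
\end{equation}
There are now three cases.

\begin{itemize}
\item[1.] $K$ contains no isotropic vector. Then $K=\{0\}$ or $q$ is definite on $K$. A small change of $\mu$ makes $M$ positive definite, and (\ref{range}) is trivial.

\item[2.] $q$ takes both signs on $K$. Then $K$ is spanned by isotropic vectors, so (\ref{iso}) gives (\ref{range}).

\item[3.] $q$ is semidefinite on $K$, and some $e\in K$ is isotropic. Then $K\subseteq e^\perp$. Let $w\in K$, and let $x\in\Z^n$ satisfy $\alpha<h(x)<\beta$. The points $u_{t_jw}(x_j')$ of Lemma \ref{lem:rec}(i) lie in $F_\Z$ for large $j$, and they differ from $x_j'$ by vectors in $K$. By (\ref{uw}) and (\ref{iso}),
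\[
\phi\big(u_{t_jw}(x_j')\big)=\phi(x_j')+2t_j\,r_e(x_j')\big(p+h(x_j')l\big)^Tw .
\]
Dividing by $t_j$ and passing to the limit, for $w$ and for $-w$, we get
\[
r_e(x)\big(p+h(x)l\big)^Tw=0 .
\]
Now let $x$ run through a sequence (\ref{seq}) for the partner $e'$. Along it $r_e\to+\infty$. So $(p+\tau l)^Tw=0$ for all $\tau\in\Sigma_{e'}\cap(\alpha,\beta)$, and either hypothesis gives (\ref{range}).
\end{itemize}

By (\ref{range}), $p$ and $l$ lie in the range of $M$. With $M^+$ the pseudoinverse,
\[
\phi(x)\ge c+\mu d-\big(p+h(x)l\big)^TM^+\big(p+h(x)l\big)\qquad(x\in\R^n).
\]
The right side is constant if $l=0$, which proves (i). It is bounded on $F$ for any $l$, which proves (ii). \qed
\end{proof}

Our main result is the integer counterpart of the second part of Theorem \ref{thm:wx}.

\begin{thm}\label{thm:main}
Under Assumption \ref{as}, the following are equivalent.
\begin{itemize}
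\item[(i)] For all $\alpha<\beta$ and all quadratic $f$, {\rm(IGTRS)} is bounded below if and only if {\rm(D-GTRS)} is feasible.
\item[(ii)] For all $\alpha<\beta$, every polynomial of degree at most three that is bounded below on $F_\Z$ is bounded below on $F$.
\item[(iii)] No isotropic vector is exceptional for $h$.
\end{itemize}
If {\rm(iii)} fails, then {\rm(i)} has a counterexample with $f$ convex. Unless $h-d$ is a multiple of a rational polynomial, this counterexample has infinitely many strictly feasible integer points.
\end{thm}
\begin{proof}
If (iii) holds, then every $\Sigma_e$ equals $\R$ by Theorem \ref{thm:sigma}, and Lemma \ref{lem:pos} gives (i) and (ii). If (iii) fails, then some $\Sigma_e$ misses an interval $[\alpha,\beta]$ with $\alpha<\beta$, and Lemma \ref{lem:neg} refutes both (i) and (ii). The last assertion follows from Theorem \ref{thm:opp}. \qed
\end{proof}

\begin{cor}\label{cor:generic}
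Fix $B$ satisfying Assumption \ref{as}. The finiteness property holds for all $b,d$ and all $\alpha<\beta$ if and only if, for every isotropic $e$, the span of $B$ and $Bee^TB$ contains no nonzero rational matrix. This is so whenever the entries $B_{ij}$, $i\le j$, are algebraically independent over $\Q$, and hence for almost every such $B$.
\end{cor}
\begin{proof}
Each of $({\rm E_1})$ and $({\rm E_2})$ puts a nonzero rational matrix in the span. Conversely, let $\lambda_1B+\lambda_2Bee^TB$ be rational and nonzero. If $\lambda_1\ne0$, then $({\rm E_2})$ holds for $b=0$. If $\lambda_1=0$, then $Be$ is a rational direction. We can then choose $b$ so that $T_e\cap\Z^n=\emptyset$, and $({\rm E_1})$ holds.

In the first case $B=\lambda B_0\pm vv^T$ with $B_0$ rational and $v\in\R^n$. So the entries of $B$ have transcendence degree at most $n+1<n(n+1)/2$. In the second case $m^TB^{-1}m=0$ for a rational $m\ne0$, which is a nontrivial algebraic relation among the entries. \qed
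\end{proof}

\begin{example}
The matrix $B={\rm diag}(1,\sqrt2,-\sqrt3)$ satisfies the condition of Corollary \ref{cor:generic}. Indeed, $m^TB^{-1}m\ne0$ for rational $m\ne0$. Suppose $B/\lambda=B_0+C$ with $B_0$ rational and $C$ symmetric of rank at most one. The off-diagonal entries of $C$ are rational. Let $\{i,j,k\}=\{1,2,3\}$. If no diagonal entry of $C$ vanishes, then each $C_{ii}=C_{ij}C_{ik}/C_{jk}$ is rational. So $B/\lambda$ is rational, which is false. If $C_{kk}=0$, then $\lambda\in\Q B_{kk}$, so $C_{ii}$ and $C_{jj}$ are irrational elements of two different quadratic fields. This contradicts $C_{ii}C_{jj}=C_{ij}^2\in\Q$.
\end{example}

\begin{example}
For an exception of type $({\rm E_1})$, write $x=(x_1,x_2,z)$ and take
\[
h=x_1x_2-\sqrt2\,\|z\|^2,\qquad[\alpha,\beta]=[1,2],\qquad f=\sqrt2\,\|z\|^2-x_1 .
\]
On $F_\Z$ we have $|x_2|\ge1$, so $f\ge-2$. On $F$, the objective tends to $-\infty$ along $(s,1/s,0)$.
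\end{example}

\begin{example}
For an exception of type $({\rm E_2})$, put $\rho=x_1-\sqrt3x_3$ and $\sigma=x_1+\sqrt3x_3$, and take
\[
h=x_1^2+x_2^2-3x_3^2+\pi\rho^2,\qquad[\alpha,\beta]=[\tfrac13,\tfrac23],\qquad f=4x_2^2+4\pi\rho^2-\sigma .
\]
On $F_\Z$ we have $\pi\rho^2\ge\frac13$, so $|\rho|>\frac14$. Since $h=\sigma\rho+x_2^2+\pi\rho^2$, this gives $f\ge-4$. On $F$, the objective tends to $-\infty$ when $x_2=0$, $h=\frac12$ and $\rho\downarrow0$. Here no vector satisfies $({\rm E_1})$. Indeed, $\pi$ is transcendental, so $m^TB^{-1}m=0$ with $m$ rational forces $3(m_1^2+m_2^2)=m_3^2$, and hence $m=0$.
\end{example}

\begin{example}\label{ex:two}
Theorem \ref{thm:main} is false for $n=2$. Let $h=x_1^2-\omega^2x_2^2$, where $\omega$ is transcendental and badly approximable. An exceptional vector would make $\omega$ rational or quadratic, so there is none. Yet $|h|$ is bounded away from zero on $\Z^2\setminus\{0\}$. For a short interval around $0$ we get $F_\Z=\{0\}$, and $f=x_1$ satisfies $({\rm I_1})$ but not $({\rm I_2})$.
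\end{example}

A rational $h$ always satisfies $({\rm E_2})$, which reflects the fact that some intervals contain no value of $h$ on $\Z^n$. For such $h$ we can treat each interval separately.

\begin{thm}\label{thm:rat}
Under Assumption \ref{as}, let $h$ have rational coefficients and let $\alpha\le\beta$. Then $(h,\alpha,\beta)$ has the finiteness property if and only if
\begin{itemize}
\item[$({\rm R_1})$] $F_\Z$ is not contained in a half-space, and
\item[$({\rm R_2})$] $F_\Z\cap T_e\ne\emptyset$ for every rational isotropic $e$.
\end{itemize}
For $n\ge5$, condition $({\rm R_1})$ follows from $({\rm R_2})$.
\end{thm}
\begin{proof}
Statement $({\rm I_2})$ does not depend on the interval, and $h(\Z^n)$ lies in a discrete subgroup of $\R$. So we may widen the interval slightly, keeping $F_\Z$ unchanged, so that all points of $F_\Z$ are strictly feasible.

A nonconstant linear $f$ never satisfies $({\rm I_2})$, so $({\rm R_1})$ is necessary. For rational $e$, Theorem \ref{thm:sigma}(i) gives $\Sigma_e=h(\Z^n\cap T_e)$. So $({\rm R_2})$ is necessary by Lemma \ref{lem:neg}.

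Now assume $({\rm R_1})$ and $({\rm R_2})$. By Lemma \ref{lem:pos}(i), it remains to show that $\Sigma_e$ meets $(\alpha,\beta)$ when $e$, and hence $Be$, is not a rational direction. Choose $w\in e^\perp$ with $q(w)\ne0$. By $({\rm R_1})$ there is $x\in F_\Z$ with $q(w)r(x)<0$. The stabilizer of $h$ is a $\Q$-group containing $U$. So $L$ preserves $h$, and it acts on $y=x-\xi$ by linear isometries of $q$. By fact (c), there is $g\in L$ such that the isotropic vector $\tilde e=\bar ge$ is not parallel to $e$. We claim that $r(Lx)$ contains every positive multiple of $r(x)$.

Suppose first that $\ip{e}{\tilde e}=0$. For $v\in e^\perp$ we have
\[
r(g^{-1}u_vx)=\ip{x-\xi}{\tilde e}+r(x)\ip{v}{\tilde e}.
\]
This is a nonconstant affine function of $v\in e^\perp$, so it takes all real values.

Suppose next that $\ip{e}{\tilde e}\ne0$. Choose $v\in e^\perp\cap\tilde e^\perp$ with $q(v)\ne0$. Since $L$ contains $U$ and $gUg^{-1}$, its Lie algebra contains $X=[N_{e,v},N_{\tilde e,v}]$. A direct computation gives $Xe=-\ip{e}{\tilde e}q(v)\,e$. So the isometries $\exp(tX)\in L$ multiply $r$ by arbitrary positive factors.

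This proves the claim. By (\ref{closure}) and Lemma \ref{lem:rec}(ii), $h(x)\in\Sigma_e$, as required.

Finally, let $n\ge5$. An indefinite rational form in five or more variables has a rational isotropic vector \cite[Chapter IV]{Ser}. As $B$ is nonsingular, the integer isotropic vectors then span $\R^n$. For each of them, $({\rm R_2})$ and (\ref{shift}) give a progression $x+\Z e\subseteq F_\Z$. Hence $({\rm R_1})$ holds. \qed
\end{proof}

Theorem \ref{thm:wx} removed the hypothesis $b=0$ from the result of \cite{PW}. Over the integers the linear term does matter.

\begin{cor}
Let $B$ be rational, nonsingular and indefinite, with $n\ge5$. Let $d=0$ and $\alpha<0<\beta$, so that the origin is strictly feasible. The finiteness property holds for $b=0$, and it fails for all $b$ in an open dense subset of $\R^n$.
\end{cor}
\begin{proof}
For $b=0$ the origin lies in every $T_e$, so Theorem \ref{thm:rat} applies. Now fix a rational isotropic $e$. The set of $b$ with $e^Tb\notin e^TB\Z^n$ is open and dense. For such $b$ we have $T_e\cap\Z^n=\emptyset$. So $\Sigma_e=\emptyset$ by Theorem \ref{thm:sigma}(i), and Lemma \ref{lem:neg} applies. \qed
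\end{proof}

We end with two limits on Theorem \ref{thm:main}, valid for every constraint under consideration. The degree three cannot be raised, and the duality gap cannot be bounded in terms of $A,h,\alpha,\beta$.

\begin{thm}\label{thm:limits}
Let Assumption \ref{as} hold, and let $\alpha\le\beta$.
\begin{itemize}
\item[(i)] Some quartic polynomial is nonnegative on $\Z^n$ and unbounded below on $F$.
\item[(ii)] For every $R>0$ there is $x^*\in F$ such that, for $f(x)=\|x-x^*\|^2$, the value of {\rm(D-GTRS)} is $0$ and the value of {\rm(IGTRS)} is at least $R^2$.
\end{itemize}
\end{thm}
\begin{proof}
(i) Choose rational $v_1,v_2$ with $q(v_1)>0>q(v_2)$, and $m\in\Z^n\setminus\{0\}$ with $m^Tv_1=m^Tv_2=0$. On any affine plane parallel to $v_1$ and $v_2$, the set $\{h=\alpha\}$ is a hyperbola or a pair of lines. So $F\cap\{m^Tx=\frac12\}$ is unbounded, and the polynomial $(m^Tx)(m^Tx-1)\|x\|^2$ has the required properties.

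(ii) For every $x^*\in F$ the dual value is $0$, attained at $\mu=0$. Suppose that every point of $F$ is within distance $R$ of $F_\Z$. There are uncountably many isotropic lines, so we can choose an isotropic $e$ such that $Be$ is not a rational direction.

Fix $v\in e^\perp$. For large $s$, the equation $h(\xi+se+v+te')=\alpha$ has a solution $t=O(1/s)$. So there is $x_s(v)\in F_\Z$ within distance $R+1$ of $\xi+se+v$. By (\ref{shift}), $r(x_s(v))\to0$ as $s\to\infty$. The integer vectors $x_s(v)-x_s(0)$ stay within distance $2R+2$ of $v$, so they take finitely many values. Hence they lie in $e^\perp$ for large $s$.

Thus every $v\in e^\perp$ is within distance $2R+2$ of $\Z^n\cap e^\perp$. So $e^\perp$ is spanned by integer vectors, and $Be$ is a rational direction. This is a contradiction. \qed
\end{proof}

\section{Conclusion}

For a nonsingular indefinite constraint in at least three variables, we have determined which part of the duality theorem of Wang and Xia survives integrality. The duality gap can be arbitrarily large. Nevertheless, boundedness remains equivalent to dual feasibility for all quadratic objectives and all $\alpha<\beta$, unless the constraint has an exceptional vector. Each exceptional vector yields a counterexample with a convex objective. Singular constraint Hessians remain to be treated. Our proofs also give no bound on the size of an integer point that reaches a prescribed objective level.

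\end{document}
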